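\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cof}{\operatorname{cof}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bf Gradient Descent for LQR with Spectral Stepsizes:\\ Discrete-time Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient descent on the cost $f$ of the discrete-time Linear-Quadratic-Regulator (LQR), viewed as a function of the feedback gain. Bu, Mesbahi, Fazel and Mesbahi gave a stepsize rule under which this iteration remains stabilizing and converges linearly, at a rate that deteriorates polynomially with the initial cost $f(K_0)$. We show that the same iteration, with other scalar stepsizes, reaches accuracy $\varepsilon$ from every stabilizing gain in $O(f(K_0)+\log\log(1/\varepsilon))$ steps. The constant depends only on the problem data and is exponential in the number of entries of the gain. We first derive bounds of self-concordance type for $f$. We then show that a recursive schedule of reciprocal Hessian eigenvalues makes as much progress as a regularized Newton step, in a number of gradient steps that is independent of conditioning. Every step is shorter than the distance from the current gain to the boundary of the stabilizing set, and we prove that the linear dependence on $f(K_0)$ is optimal among all methods with this property. Classical stepsizes, in contrast, can require $\Omega(f(K_0)^2)$ iterations.
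\end{abstract}

{\bf Keywords:} Linear quadratic regulators; gradient descent; long steps; iteration complexity

\section{Introduction}
The optimal gain of the linear-quadratic-regulator (LQR) is classically obtained from the algebraic Riccati equation~\cite{AM}, for instance by Hewer's iteration~\cite{Hewer}. Interest in learning has drawn attention to a more direct route, in which the cost $f$ is regarded as a function on the set $\ca S$ of stabilizing gains and is minimized by gradient descent,
\begin{equation}\label{eq:gd}
K_{j+1}=K_j-\eta_j\nabla f(K_j),\qquad K_0\in\ca S .
\end{equation}
In general neither $f$ nor $\ca S$ is convex, and the curvature of $f$ is unbounded. The scalars $\eta_j$ must therefore secure both progress and stability.

Fazel, Ge, Kakade and Mesbahi~\cite{FGKM} proved that $f$ is gradient dominated and deduced that \eqref{eq:gd} converges linearly. Bu, Mesbahi, Fazel and Mesbahi~\cite[Theorem~4.6]{BMFM} gave an explicit adaptive stepsize for which all iterates are stabilizing and both the costs and the gains converge linearly. Later work has treated continuous time~\cite{FP,MZSJ}, the convex structure behind gradient dominance~\cite{WZ}, and stochastic gradients~\cite{Malik,LX}. The rates for \eqref{eq:gd} in this literature come from combining gradient dominance with a smoothness bound. With exact gradients, the resulting iteration count is $\log(1/\varepsilon)$ times a polynomial in $f(K_0)$. The polynomial matters, since a gain that is known only to be stabilizing can have an arbitrarily large cost. Superlinear convergence is obtained in~\cite{BMFM} for the quasi-Newton iteration, which changes the search direction.

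In this paper we keep the direction and change only the stepsizes. Our main result, Theorem~\ref{thm:main}, gives a rule for which \eqref{eq:gd} remains stabilizing and has optimality gap at most $\varepsilon$ after
\[
O\big(f(K_0)+\log\log(1/\varepsilon)\big)
\]
iterations. The iterations are grouped into epochs of bounded length. Far from the optimum, each epoch lowers the cost by at least a constant. Near the optimum, the gap after an epoch is at most a constant times the cube of the gap before it.\footnote{The constants are exponential in the number of entries of $K$, and the rule uses eigenvalues of the Hessian. The result concerns what the iteration \eqref{eq:gd} can achieve; it is not proposed as a substitute for a Riccati solver. See Remark~\ref{rem:dim}.}

The proof has two parts. The first is a bound on the third derivative of $f$ in terms of its regularized Hessian, in the spirit of self-concordance~\cite{NN} and its variants~\cite{Bach,Doikov}. We obtain it from the return difference identity~\cite{AM} and a small gain expansion of the closed loop, of the kind used in~\cite{Dean}. The second part is the stepsize schedule, which builds on two known ideas. Reciprocal Hessian eigenvalues give finite termination on quadratics, a fact that underlies spectral gradient methods~\cite{Fletcher}. Alternating long and short steps goes back to the ravine method~\cite{GT}, and appears in~\cite{AP,DDJ}. The closest precedent for our recursion is the Big-Step-Little-Step method of Kelner et al.~\cite{BSLS}. That method assumes a sum of strongly convex functions on fixed orthogonal subspaces, and each level of its recursion costs a logarithm of the condition number. Here the cost is nonconvex and the eigenvectors move. Our third derivative bound improves at larger curvature scales, and this allows two repetitions per level to suffice.

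We also prove three lower bounds, on systems with two states. Stepsizes at most $2/\|\nabla^2f\|_2$, as well as those of~\cite{BMFM}, can require $\Omega(f(K_0)^2)$ iterations, so no sharper analysis of such rules can give our bound. Any method whose steps are shorter than the distance to $\partial\ca S$, as ours are, can require $\Omega(f(K_0))$ iterations. Finally, \eqref{eq:gd} can require $\Omega(f(K_0)^{1/2})$ iterations even if we ask only that the segment between consecutive iterates be stabilizing.

The paper is organized as follows. Notation is collected in \S\ref{sec:not}, and \S\ref{sec:setup} develops the analytic properties of the cost. The stepsize rule and its convergence are the subject of \S\ref{sec:gd}. Lower bounds are given in \S\ref{sec:lower}, and \S\ref{sec:end} concludes. The analysis of a single epoch is in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}
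We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. Gains are $m\times n$ matrices, identified with points of $\mathbb R^d$, $d=mn$. For a matrix function $V$ on the unit circle,
\[
\|V\|_{L^2}^2=\frac1{2\pi}\int_0^{2\pi}\|V(e^{i\theta})\|^2d\theta,\qquad \|V\|_{L^\infty}=\sup_\theta\|V(e^{i\theta})\|_2 .
\]
The eigenvalues of a symmetric $d\times d$ matrix are denoted by $h_1\ge\dots\ge h_d$, and $h_i(x)$ refers to the Hessian at $x$ of the function under discussion. Given a base point with Hessian $\ca H_0$, and $q$ with $\ca H_0+qI\succ0$, we use the local norms
\begin{equation}\label{eq:norms}
|u|_q=\langle u,(\ca H_0+qI)u\rangle^{1/2},\qquad |v|_q^*=\langle v,(\ca H_0+qI)^{-1}v\rangle^{1/2}.
\end{equation}
Two standard facts will be needed.

\begin{proposition}\label{prop:facts}
\begin{enumerate}
\item If $S,S'$ are symmetric, $0\le\xi\le1$, and $|\langle u,(S'-S)u\rangle|\le\xi\langle u,(S+qI)u\rangle$ for all $u$, then $|h_i(S')-h_i(S)|\le\xi(h_i(S)+q)$ for all $i$.
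\item If a symmetric trilinear form satisfies $|T[u,u,u]|\le|u|^3$ for all $u$, where $|\cdot|$ is induced by an inner product, then $|T[u,v,w]|\le|u||v||w|$ for all $u,v,w$.
\end{enumerate}
\end{proposition}
The first follows from the Courant--Fischer theorem. The second is due to Banach; see~\cite[Appendix~1]{NN}.

\section{Problem Setup and its Analytic Properties}\label{sec:setup}
\subsection{Discrete-time LQR}
Consider $x_{t+1}=Ax_t+Bu_t$ with $(A,B)$ stabilizable, cost matrices $Q,R\succ0$, and an initial state matrix $\Sigma\succ0$. Let $A_K=A-BK$ and $\ca S=\{K:\rho(A_K)<1\}$. For $K\in\ca S$ define $X$ and $Y$ by
\[
X=A_K^\top XA_K+Q+K^\top RK,\qquad Y=A_KYA_K^\top+\Sigma,
\]
and put
\[
f(K)=\Tr(X\Sigma),\qquad H=R+B^\top XB,\qquad M=RK-B^\top XA_K .
\]
The function $f$ is real analytic on $\ca S$ and $\nabla f(K)=2MY$~\cite{FGKM,BMFM}. It has a unique minimizer $K_*$, at which $M_*=0$, and $X\succeq X_*$ on $\ca S$~\cite{AM}. A star always marks a quantity evaluated at $K_*$.

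Multiplying $(Q,R)$ or $\Sigma$ by a positive scalar only rescales $f$, and hence the stepsizes. We therefore assume throughout that
\[
Q\succeq I,\qquad \Sigma\succeq I ,
\]
so that $Y\succeq I$. Our estimates are expressed through
\[
r=f(K)-f(K_*),\qquad \omega=\|MY^{1/2}\|,\qquad \sigma=\|H\|_2^{1/2}+2\omega,\qquad \kappa=\frac{\|Y_*\|_2}{\lambda_{\min}(R)} .
\]
For $x\in\mathbb C^n$ and $v\in\mathbb C^m$, set $u=-Kx+v$ and $x_+=A_Kx+Bv$. Expanding and using the equation for $X$ gives
\begin{equation}\label{eq:onestep}
x^*Qx+u^*Ru+x_+^*Xx_+-x^*Xx=v^*Hv-2\operatorname{Re}v^*Mx .
\end{equation}
The following consequences are known~\cite{FGKM,BMFM}; we include the short proof.

\begin{proposition}\label{prop:pl}
For $K\in\ca S$,
\[
\lambda_{\min}(R)\|K-K_*\|^2\le r\le\kappa\omega^2,\qquad \|M\|\le\omega\le\tfrac12\|\nabla f(K)\|,\qquad \|H\|_2\le\|H_*\|_2+\|B\|_2^2\,r .
\]
\end{proposition}
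\begin{proof}
Let $K+D\in\ca S$. Summing \eqref{eq:onestep} with $v=-Dx$ along the trajectories of $K+D$ that start at the columns of $\Sigma^{1/2}$, we obtain
\[
f(K+D)-f(K)=\Tr\big(Y_{K+D}(D^\top M+M^\top D+D^\top HD)\big).
\]
With base point $K_*$ this gives the lower bound on $r$. With $D=K_*-K$, completing the square gives $r\le\Tr(Y_*M^\top H^{-1}M)\le\kappa\|M\|^2$. The remaining inequalities follow from $Y\succeq I$ and $\|X-X_*\|_2\le\Tr((X-X_*)\Sigma)=r$.
\end{proof}

\subsection{An expansion of the cost in the frequency domain}
Fix $K\in\ca S$ and define
\[
F(z)=(zI-A_K)^{-1}B,\qquad W(z)=(zI-A_K)^{-1}\Sigma^{1/2},\qquad U(z)=\begin{pmatrix}Q^{1/2}F(z)\\R^{1/2}(I-KF(z))\end{pmatrix}.
\]
Put $\ca N(E)=\|UEW\|_{L^2}$. By Parseval's identity, $\|MW\|_{L^2}=\omega$. Since $Q\succeq I$, we have $\|F(z)v\|\le\|U(z)v\|$, and therefore
\begin{equation}\label{eq:FEW}
\|FEW\|_{L^2}\le\ca N(E).
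\end{equation}
We also use the bilinear form $[V,V']=\frac1{2\pi}\int_0^{2\pi}\Tr(V(e^{-i\theta})^\top V'(e^{i\theta}))\,d\theta$. It is bounded by $\|V\|_{L^2}\|V'\|_{L^2}$, and it is the $L^2$ inner product on functions with real Fourier coefficients.

\begin{lemma}\label{lem:exp}
We have $\|F\|_{L^\infty}\le\|U\|_{L^\infty}\le\sigma$. If $\|D\|<1/\sigma$, then $K+D\in\ca S$ and
\begin{equation}\label{eq:exp}
f(K+D)=f(K)+2[MW,V]+[UV,UV],\qquad V=(I+DF)^{-1}DW .
\end{equation}
\end{lemma}
\begin{proof}
For $|z|=1$ take $x=F(z)v$ in \eqref{eq:onestep}. Then $x_+=zx$, and we obtain the return difference identity
\begin{equation}\label{eq:rd}
U^*U=H-MF-F^*M^\top .
\end{equation}
For a unit vector $v$ it gives $\|Uv\|^2\le\|H\|_2+2\omega\|Uv\|$, and so $\|Uv\|\le\sigma$.

If $\|D\|<1/\sigma$, the maximum principle gives $\|DF(z)\|_2<1$ for $|z|\ge1$. Hence
\[
\det(zI-A_{K+D})=\det(zI-A_K)\det(I+DF(z))
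\]
has no zeros there, and $K+D\in\ca S$. Along the trajectories of $K+D$ that start at the columns of $\Sigma^{1/2}$, the transforms of $x_t$ and $v_t=-Dx_t$ are $W-FV$ and $-V$. Summing \eqref{eq:onestep} and using Parseval's identity,
\[
f(K+D)-f(K)=[V,HV]+2[V,M(W-FV)] .
\]
By \eqref{eq:rd} this is \eqref{eq:exp}.
\end{proof}

\subsection{Second and third derivatives}
We now show that the Hessian is comparable to $\ca N^2$, up to a multiple of $\omega^2I$. In this subsection the norms \eqref{eq:norms} are based at $K$.

\begin{lemma}\label{lem:hess}
For every $E$, $\big|\nabla^2f(K)[E,E]-2\ca N(E)^2\big|\le4\omega\|E\|\ca N(E)$. In particular $\nabla^2f(K)\succeq-4\omega^2I$, and for $q>0$ with $q\ge16\omega^2$,
\begin{equation}\label{eq:equiv}
\ca N(E)^2+\tfrac34q\|E\|^2\le|E|_q^2\le3\ca N(E)^2+\tfrac54q\|E\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $V=DW-DFDW+O(\|D\|^3)$, \eqref{eq:exp} gives
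\[
\nabla^2f(K)[E,E]=2\ca N(E)^2-4[MW,EFEW].
\]
Apply \eqref{eq:FEW}, and then $4\omega\|E\|\ca N(E)\le\ca N(E)^2+4\omega^2\|E\|^2$.
\end{proof}

The next lemma is the property of LQR on which the paper rests. Its constants do not depend on $f(K)$ or on the dimensions, and the bound improves as the scale $q$ increases.

\begin{lemma}\label{lem:third}
Let $0<\beta\le1/6$, and let $\mu,t>0$ satisfy $\omega\le\beta\sqrt\mu$ and $\sigma t\le\beta\sqrt\mu$. If $|D|_\mu\le t$, then $\|D\|\le2\beta/\sigma$ and $K+D\in\ca S$. Moreover, for all $q\ge\mu$,
\[
\big|\nabla^3f(K+D)[E_1,E_2,E_3]\big|\le\frac{1440\beta}{t}\sqrt{\frac\mu q}\;|E_1|_q|E_2|_q|E_3|_q .
\]
\end{lemma}
\begin{proof}
The right side of \eqref{eq:exp} is holomorphic in complex matrices $\Delta$ with $\|\Delta\|<1/\sigma$. Write $V=\Delta W-V_1$, where $V_1=(I+\Delta F)^{-1}\Delta F\Delta W$. Up to a quadratic polynomial in $\Delta$, the function $f(K+\Delta)$ equals
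\[
\ca R(\Delta)=-2[MW,V_1]-2[U\Delta W,UV_1]+[UV_1,UV_1].
\]
If $\|\Delta\|\le1/(2\sigma)$, then $\|V_1\|_{L^2}\le2\|\Delta\|\ca N(\Delta)$ by \eqref{eq:FEW}. Thus
\begin{equation}\label{eq:rem}
|\ca R(\Delta)|\le\|\Delta\|\,\ca N(\Delta)\big(4\omega+6\sigma\ca N(\Delta)\big).
\end{equation}

Put $\varrho=t/\sqrt\mu\le\beta/\sigma$. By \eqref{eq:equiv}, $\|D\|\le2\varrho$ and $\ca N(D)\le t$, which gives the first two claims. Let $E$ be real with $\|E\|=1$, and let $\Delta=D+\zeta E$ with $\zeta\in\mathbb C$, $|\zeta|\le\varrho$. Then, again by \eqref{eq:equiv},
\[
\|\Delta\|\le3\varrho\le\frac1{2\sigma},\qquad \ca N(\Delta)\le\varrho\big(\sqrt\mu+\ca N(E)\big)\le2\varrho|E|_\mu,\qquad \sqrt\mu\le2|E|_\mu .
\]
Substituting in \eqref{eq:rem} gives $|\ca R(\Delta)|\le120\beta\varrho^2|E|_\mu^2$. Cauchy's estimate in $\zeta$ then yields
\[
|\nabla^3f(K+D)[E,E,E]|\le\frac{720\beta}{\varrho}\,\|E\|\,|E|_\mu^2 ,
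\]
which extends to all $E$ by homogeneity. Finally, use $\|E\|\le2|E|_q/\sqrt q$, $|E|_\mu\le|E|_q$, and Proposition~\ref{prop:facts}(2).
\end{proof}

\section{Gradient Descent on $\ca S$}\label{sec:gd}
\subsection{Choosing the stepsizes}
On a quadratic, a step of size $1/h_k$ removes the $k$th eigencomponent of the gradient, but it can amplify the components with larger eigenvalues. These must be made small before the step and repaired after it. We describe the resulting order by words in the letters $1,2,\dots$. Let $\mathsf u_0$ be empty, and define by concatenation
\begin{equation}\label{eq:words}
\mathsf w_k=\mathsf u_{k-1}\;k\;\mathsf u_{k-1},\qquad \mathsf u_k=\mathsf w_k\,\mathsf w_k\,\mathsf u_{k-1}.
\end{equation}
For example, $\mathsf w_1=1$, $\mathsf u_1=11$ and $\mathsf w_2=11211$. The length of $\mathsf w_k$ is $5^{k-1}$, and that of $\mathsf u_k$ is $(5^k-1)/2$.

Fix $\gamma\in(0,1/4]$. An \emph{epoch} starting at $K\in\ca S$, $K\ne K_*$, consists of the following.
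\begin{enumerate}
\item Put $\alpha(\mu)=\langle\nabla f(K),(\nabla^2f(K)+\mu I)^{-1}\nabla f(K)\rangle^{1/2}$. Let $\mu$ be the least number with
\begin{equation}\label{eq:mu}
\mu\ge\omega^2/\gamma^2\qquad\text{and}\qquad\sigma\,\alpha(\mu)\le\gamma\sqrt\mu .
\end{equation}
\item Let $s$ be the number of eigenvalues of $\nabla^2f(K)$ that exceed $\mu$.
\item Take one step of \eqref{eq:gd} for each letter of $\mathsf w_{s+1}$, from left to right. Use $\eta_j=1/h_k(K_j)$ for a letter $k\le s$, and $\eta_j=1/\mu$ for the letter $s+1$.
\end{enumerate}
By Lemma~\ref{lem:hess}, $\alpha(\mu)$ is defined, continuous and decreasing for $\mu\ge\omega^2/\gamma^2$, so $\mu$ exists. An epoch has at most $5^d$ steps. Each epoch starts where the previous one ended; if that point is $K_*$, the sequence stays there.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_*\ge4$ such that the following holds for $0<\gamma\le c_*^{-d}$ and every $K_0\in\ca S$. Put
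\[
a=\frac{8\kappa\|H_*\|_2}{\gamma^2},\qquad b=\frac{32+8\kappa\|B\|_2^2}{\gamma^2}.
\]
\begin{enumerate}
\item The stepsizes are well defined and positive, and $\|K_{j+1}-K_j\|<\dist(K_j,\partial\ca S)$ for all $j$. In particular, every iterate is stabilizing.
\item If an epoch starts with gap $r$ and ends with gap $r_+$, then
\[
r_+\le r-\frac r{a+br},
\]
and every iterate of the epoch has gap at most $r/\gamma^2$.
\item There are $\bar r,C_1>0$ such that $r_+\le C_1r^3$ whenever $r\le\bar r$.
\item There is $C_2$ such that, for $0<\varepsilon\le1/e$, we have $f(K_j)-f(K_*)\le\varepsilon$ and $\|K_j-K_*\|^2\le\varepsilon/\lambda_{\min}(R)$ for all
\[
j\ge5^d\Big((b+1)f(K_0)+\log_3\log\frac1\varepsilon\Big)+C_2 .
\]
\end{enumerate}
The constants $\bar r,C_1,C_2$ depend only on $A,B,Q,R,\Sigma$ and $\gamma$, and not on $K_0$.
\end{theorem}

\subsection{Convergence analysis}
We first describe one epoch for a general function, normalized so that $\mu=1$. The lemma below says that the epoch achieves a fixed fraction of the decrease predicted by a regularized Newton step. It places no upper bound on the Hessian and assumes no gaps in its spectrum. Its proof is in the Appendix.

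\begin{lemma}\label{lem:epoch}
There are absolute constants $c,c',C_0\ge2$ such that the following holds with $L=c^{d+1}$ and $\delta=(c')^{-d}$. Let $\varphi$ have gradient $g$ and Hessian $\ca H$. Assume that $\ca H(x_0)\succeq-\delta I$, and base the norms \eqref{eq:norms} at $x_0$. Suppose that $\varphi$ is $C^2$ near $\ca B=\{x:|x-x_0|_1\le1\}$ and that
\begin{equation}\label{eq:hyp}
|\langle u,(\ca H(x)-\ca H(y))v\rangle|\le\delta q^{-1/2}|x-y|_q|u|_q|v|_q\qquad(x,y\in\ca B,\ q\ge1).
\end{equation}
Suppose also that $\alpha_0=|g(x_0)|_1^*\le1/L$. Let $s$ be the number of $i$ with $h_i(x_0)>1$. Run gradient descent from $x_0$ along $\mathsf w_{s+1}$, using the stepsize $1/h_k(y)$ at the current point $y$ for a letter $k\le s$, and the stepsize $1$ for the letter $s+1$.

Then the stepsizes are positive, and every iterate $y$ lies in $\ca B$ and satisfies $\varphi(y)\le\varphi(x_0)+2L^2\alpha_0^2$. The last iterate $x_+$ satisfies
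\[
\varphi(x_+)\le\varphi(x_0)-\alpha_0^2/4,\qquad|g(x_+)|_1\le C_0\alpha_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_*=1440c^2c'$, so that $\beta=L\gamma$ satisfies $1440\beta\le\delta$. Consider an epoch starting at $K$, and put $\alpha=\alpha(\mu)$ and $t=L\alpha$. By \eqref{eq:mu}, Lemma~\ref{lem:third} applies with these $\beta,\mu,t$. Define
\[
\varphi(x)=t^{-2}f\big(K+tx/\sqrt\mu\big),\qquad x_0=0 .
\]
Then $\nabla^2\varphi=\nabla^2f/\mu$, so $\ca H(x_0)\succeq-4\gamma^2I\succeq-\delta I$. The norm $|x|_q$ for $\varphi$ equals $t^{-1}|D|_{q\mu}$ for $f$, where $D=tx/\sqrt\mu$. Integrating the bound of Lemma~\ref{lem:third} along segments therefore gives \eqref{eq:hyp}. Also $\alpha_0=\alpha/t=1/L$, and a step of size $\eta$ for $\varphi$ is a step of size $\eta/\mu$ for $f$.

The epoch is thus the iteration of Lemma~\ref{lem:epoch}. Its iterates $K_j$ and its endpoint $K_+$ satisfy
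\begin{equation}\label{eq:out}
\begin{gathered}
|K_j-K|_\mu\le t,\qquad f(K_j)\le f(K)+2L^2\alpha^2,\\
f(K_+)\le f(K)-\alpha^2/4,\qquad|\nabla f(K_+)|_\mu\le C_0\mu\alpha .
\end{gathered}
\end{equation}

(1) By Lemma~\ref{lem:third}, the iterates lie within $2\beta/\sigma<1/(100\sigma)$ of $K$. By Lemma~\ref{lem:exp}, $\ca S$ contains the open ball of radius $1/\sigma$ about $K$. The claim follows.

(2) We bound $\alpha$ from below. We have $\omega^2=\frac12\langle\nabla f(K),M\rangle\le\frac12\alpha|M|_\mu$. Since $\ca N(M)\le\sigma\omega$ and $\|M\|\le\omega$, \eqref{eq:equiv} gives $|M|_\mu^2\le4(\sigma^2+\mu)\omega^2$. Hence
\[
\omega^2\le\alpha^2(\sigma^2+\mu).
\]
One of the inequalities in \eqref{eq:mu} is an equality. If it is the first, then $\omega\le\sigma/2$ gives
\[
\alpha^2\ge\frac{\gamma^2\omega^2}{\gamma^2\sigma^2+\omega^2}\ge\frac{\gamma^2\omega^2}{\sigma^2}.
\]
If it is the second, then $\alpha^2=\gamma^2\mu/\sigma^2\ge\omega^2/\sigma^2$. In both cases, \eqref{eq:out} and Proposition~\ref{prop:pl} give
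\[
r-r_+\ge\frac{\gamma^2\omega^2}{8\|H\|_2+32\omega^2}\ge\frac{\gamma^2r}{8\kappa\|H\|_2+32r}\ge\frac r{a+br}.
\]
Moreover $\alpha^2\le4r$ by \eqref{eq:out}, so each iterate has gap at most $(1+8L^2)r\le r/\gamma^2$.

(3) By Lemma~\ref{lem:hess} and \eqref{eq:rd},
\[
\nabla^2f(K_*)[E,E]=2\Tr(E^\top H_*EY_*)\ge2\lambda_{\min}(R)\|E\|^2 .
\]
The sublevel sets shrink to $K_*$ by Proposition~\ref{prop:pl}. For small $\bar r$ it follows that, on $\{r\le\bar r\}$, we have $\nabla^2f\succeq\lambda_{\min}(R)I$, $\sigma=O(1)$ and $\|\nabla f\|^2=O(r)$. Thus $\omega^2=O(r)$, and $\alpha(\mu)^2=O(r)$ uniformly in $\mu\ge0$. By \eqref{eq:mu}, $\mu=O(r)$. Proposition~\ref{prop:pl} and \eqref{eq:out} now give
\[
r_+\le\frac\kappa4\|\nabla f(K_+)\|^2\le\frac{\kappa\,C_0^2\mu^2\alpha^2}{4\lambda_{\min}(R)}=O(r^3).
\]

(4) Decrease $\bar r$ so that $C_1\bar r^2\le e^{-2}$. By (2), the quantity $a\log r+br$ falls by at least $(a/r+b)(r-r_+)\ge1$ in each epoch. Since $a\log(r/\bar r)\le r+a\log(a/\bar r)$, the gap is at most $\bar r$ after $(b+1)f(K_0)+O(1)$ epochs. After $i$ further epochs it is at most $C_1^{-1/2}\exp(-3^i)$, by (3). This is at most $\gamma^2\varepsilon$ once $i\ge\log_3\log(1/\varepsilon)+O(1)$. By (2), all later iterates have gap at most $\varepsilon$. Each epoch has at most $5^d$ steps, and the bound on $\|K_j-K_*\|$ follows from Proposition~\ref{prop:pl}.
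\end{proof}

\begin{remark}\label{rem:dim}
The dependence on $d$ is exponential, whereas that of the classical linear rates is polynomial. One need not choose between them. The proof is unaffected if steps that do not increase $f$ are inserted between epochs. Suppose that $5^d$ steps of a classical rule, with a guaranteed contraction per step on the initial sublevel set, precede each epoch. Then the best iterate obeys both Theorem~\ref{thm:main}(4) and the classical bound, each with at most twice as many iterations. The eigenvalues required by our rule can be computed from the Hessian formula in~\cite{BMFM}, at the price of $d$ further Lyapunov equations per step.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now examine how far the dependence on $f(K_0)$ can be reduced. Let
\[
n=m=2,\qquad A=0,\qquad B=Q=R=I,\qquad K_0=kJ,\qquad J=e_1e_2^\top,\qquad k\ge2 .
\]
Here $K_*=0$, $Y=\sum_{j\ge0}K^j\Sigma(K^j)^\top$, and
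\begin{equation}\label{eq:ex}
f(K)=2\Tr Y-\Tr\Sigma,\qquad f(K)-f(K_*)\ge2\|K\|^2 .
\end{equation}
Every $K\in\ca S$ has $|\Tr K|<2$ and $|\det K|<1$. For a sequence starting at $K_0$, let $j_*$ be the first index at which the gap is at most $1$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Let $\Sigma=I$, so that $f(K_0)=2+2k^2$. If the sequence follows \eqref{eq:gd} with $0\le\eta_j\le2/\|\nabla^2f(K_j)\|_2$, or with the stepsizes of~\cite[Theorem~4.6]{BMFM}, then $j_*\ge(k^4-2)/8$.
\item Let $\Sigma=I$. Every sequence with $\|K_{j+1}-K_j\|<\dist(K_j,\partial\ca S)$ for all $j$, whatever its search directions, has $j_*\ge(k^2-1)/2$.
\item Let $\Sigma=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so that $f(K_0)=4+4k^2$. There is an absolute constant $c_0>0$ such that $j_*\ge c_0^2k$ whenever $k\ge1/c_0$, the sequence follows \eqref{eq:gd} with arbitrary real stepsizes, and each segment $[K_j,K_{j+1}]$ lies in $\ca S$.
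\end{enumerate}
\end{theorem}
\begin{proof}
(1) At $K=\tau J$ we have $X=I+2\tau^2e_2e_2^\top$, $Y=I+\tau^2e_1e_1^\top$ and $M=2K$. Thus $\nabla f(K)=4K$, and the iterates have the form $\tau_jJ$. For $K=\tau J+\zeta J^\top$ we have $K^2=\tau\zeta I$, and so
\[
\Tr Y=\frac{2+\tau^2+\zeta^2}{1-\tau^2\zeta^2}.
\]
Differentiating twice in $\zeta$ gives $\|\nabla^2f(\tau J)\|_2\ge4(1+\tau^2)^2$. The stepsize of~\cite{BMFM} is $\sqrt{1/(3d_j)+1/9}-1/3\le1/(2d_j)$, where $d_j\ge\|H\|_2f(K_j)=4(1+\tau_j^2)^2$.

In either case $0\le\eta_j\le1/(2\tau_j^4)$. While $\tau_j^4\ge2$, it follows that $\tau_{j+1}^4\ge\tau_j^4(1-2\tau_j^{-4})^4\ge\tau_j^4-8$. A gap of at most $1$ requires $\tau_j^4<2$.

(2) For $2\times2$ matrices, with $\cof K$ the cofactor matrix,
\begin{equation}\label{eq:det}
\det(K+E)=\det K+\langle\cof K,E\rangle+\det E .
\end{equation}
Let $K\ne0$ and $E=\pm\cof K/\|K\|^2$, with the sign of $\det K$ (either sign if $\det K=0$). Then $\|E\|=1/\|K\|$ and $|\det(K+E)|\ge1$. Hence $\dist(K,\partial\ca S)\le1/\|K\|$. It follows that $\|K_{j+1}\|^2\ge\|K_j\|^2-2$ while $\|K_j\|\ge1$. By \eqref{eq:ex}, a gap of at most $1$ requires $\|K_j\|<1$.

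(3) We claim that some $c_0\in(0,1/2]$ has the following property. If $k\ge1/c_0$, $\|K-kJ\|\le c_0k$, $E$ is a multiple of $\nabla f(K)$, and $[K,K+E]\subset\ca S$, then $\|E\|\le1/c_0$. Given the claim, leaving the ball of radius $c_0k$ about $K_0$ takes at least $c_0^2k$ steps, and inside that ball the gap exceeds $1$ by \eqref{eq:ex}.

If the claim fails, there is a sequence of such triples $(k,K,E)$ with
\[
k\to\infty,\qquad K/k\to J,\qquad\|E\|\to\infty,\qquad E/\|E\|\to\bar E .
\]
The trace and determinant of $K+\tau E$ are bounded for $0\le\tau\le1$. By \eqref{eq:det}, the numbers $\Tr E$, $\det E$ and $\langle\cof K,E\rangle$ are then bounded. In the limit, $\Tr\bar E=\det\bar E=\bar E_{21}=0$, and hence $\bar E=\pm J$.

On the other hand, the Cayley--Hamilton theorem gives $K^j=u_jK+v_jI$, where the coefficients depend only on $\Tr K$ and $\det K$. They satisfy $v_0=u_1=1$ and $v_{j+1}=-u_j\det K$. Therefore
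\[
\Tr Y=p_1\Tr(K\Sigma K^\top)+2p_2\Tr(K\Sigma)+p_3\Tr\Sigma,
\]
with $p_1=\sum u_j^2\ge1$, $p_2=\sum u_jv_j$ and $p_3=\sum v_j^2\le2p_1$. In particular $|p_2|\le\sqrt2\,p_1$. The $p_i$ are constant along the curves $e^{\tau\Omega}Ke^{-\tau\Omega}$, so for every $\Omega$,
\[
\langle\nabla f(K),\Omega K-K\Omega\rangle=4p_1\Big\langle K\Sigma+\frac{p_2}{p_1}\Sigma,\ \Omega K-K\Omega\Big\rangle .
\]
Take $\Omega=e_1e_1^\top$ and $\Omega=J^\top$. For these, $\Omega J-J\Omega$ equals $J$ and $J'=e_2e_2^\top-e_1e_1^\top$, respectively. Since $E$ is a multiple of $\nabla f(K)$, cross-multiplying the two identities and passing to the limit gives
\[
\langle\bar E,J\rangle\langle J\Sigma,J'\rangle=\langle\bar E,J'\rangle\langle J\Sigma,J\rangle .
\]
The left side is $\mp1$ and the right side is $0$, a contradiction.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
Scalar stepsizes alone bring the complexity of gradient descent for LQR down to $O(f(K_0)+\log\log(1/\varepsilon))$. By Theorems~\ref{thm:main}(1) and~\ref{thm:lower}(2), the first term has the optimal order among methods whose steps are shorter than the distance to $\partial\ca S$. Two questions remain open. If we require only that the segments between iterates be stabilizing, our results place the optimal exponent of $f(K_0)$ for gradient descent in $[1/2,1]$ but do not determine it. We also do not know whether the linear dependence on $f(K_0)$ can be achieved with constants polynomial in the dimensions.

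\appendix
\section{Proof of Lemma~\ref{lem:epoch}}
Below, $C$ denotes an absolute constant, and $\vartheta$ denotes a nonnegative quantity bounded by $C^d\delta$. Both may change from line to line. The constant $c$ is fixed in Lemma~\ref{lem:ind} without reference to $\delta$. We then take $c'$ so large that each of the finitely many expressions denoted by $\vartheta$ is at most $1/(10d)$.

\subsection{Norms at the different scales}
Put $\ell_k=h_k(x_0)$ for $k\le s$, and $\ell_{s+1}=1$. Thus $\ell_1\ge\dots\ge\ell_{s+1}=1$. By \eqref{eq:hyp} with $q=1$,
\[
|\langle u,(\ca H(x)-\ca H(x_0))v\rangle|\le\delta|u|_1|v|_1\qquad(x\in\ca B).
\]
Moving the base point of the norms \eqref{eq:norms} to $x\in\ca B$ therefore changes each of them, for $q\ge1$, by a factor of at most $1+\vartheta$. Also $|\ca H(x)u|_q^*\le2|u|_q$. By Proposition~\ref{prop:facts}(1), on $\ca B$,
\begin{equation}\label{eq:eig}
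|h_k(x)-\ell_k|\le\vartheta\ell_k\quad(k\le s),\qquad-\vartheta\le h_i(x)\le(1+\vartheta)\ell_k\quad(i\ge k,\ k\le s+1).
\end{equation}
In particular, the stepsize of the letter $k$ lies in $(0,2/\ell_k]$. For $1\le q\le q'$, the definitions give
\begin{equation}\label{eq:scales}
|u|_q\le|u|_{q'},\qquad|v|_{q'}^*\le|v|_q^*\le2\sqrt{q'/q}\;|v|_{q'}^*,\qquad|v|_q^*\le4q^{-1/2}|v|_1 .
\end{equation}

For $k\le s+1$, define two norms on gradients:
\[
N_k(v)=|v|_{\ell_k}^*,\qquad Z_k(v)=\inf\big\{|v'|_1+3\ell_k|v''|_1^*:\ v=v'+v''\big\}.
\]
Note that $N_k\le N_{k+1}$ and $Z_k\le|\cdot|_1$. We also have
\begin{equation}\label{eq:NZ}
\ell_k^{1/2}N_k(v)\le CZ_k(v),\qquad Z_k(v)\le C\ell_kN_k(v).
\end{equation}
The first inequality follows by applying \eqref{eq:scales} to $v'$ and $v''$. For the second, let $v'$ be the part of $v$ in the eigenspaces of $\ca H(x_0)$ with eigenvalue at most $\ell_k$.

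Finally, let $x\in\ca B$, and let $\Gamma$ be diagonal in an orthonormal eigenbasis of $\ca H(x)$. Suppose that its entries vanish for $i<k$ and have modulus at most $1+\vartheta$ otherwise. Using the norms based at $x$ and \eqref{eq:eig}, we get $|\Gamma v'|_1\le(1+\vartheta)|v'|_1$ and $|\Gamma v''|_1\le(2+\vartheta)\ell_k|v''|_1^*$. Hence
\begin{equation}\label{eq:Gamma}
|\Gamma v|_1\le(1+\vartheta)Z_k(v).
\end{equation}
The same argument at $x_0$, with $\Gamma=I$, gives $|v|_1\le Z_1(v)$.

\subsection{Following the gradient through a word}
In both $\mathsf w_k$ and $\mathsf u_k$, every letter $i\le k$ occurs, and its last occurrence is followed only by smaller letters. This is immediate from \eqref{eq:words} by induction. The \emph{$q$-length} of a run $y_0,\dots,y_T$ is $\sum_t|y_{t+1}-y_t|_q$.

\begin{lemma}\label{lem:track}
Let $y_0=x,y_1,\dots,y_T\in\ca B$ be a run along $\mathsf w_k$ with $k\le s+1$, or along $\mathsf u_k$ with $k\le s$. Put $\ell=\ell_k$, $N=N_k(g(x))$ and $\bar k=\min\{k,s\}$. Suppose that the $\ell$-length of the run is at most $\min\{1,LN\}$. Let $g_{t,i}$ be the coordinates of $g(y_t)$ in an orthonormal eigenbasis of $\ca H(x)$, and put
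\[
h_i=h_i(x),\qquad c_{t,i}=\prod_{\tau<t}(1-\eta_\tau h_i),\qquad\epsilon_i=\ell^{-1/2}(h_i+\ell)^{1/2}N .
\]
Then $|g_{T,i}|\le\vartheta\epsilon_i$ for $i\le\bar k$. For $i>\bar k$ and all $t$, we have $1-\eta_th_i\in[-\vartheta,1+\vartheta]$, $|c_{t,i}|\le1+\vartheta$, and $|g_{t,i}-c_{t,i}g_{0,i}|\le\vartheta\epsilon_i$.
\end{lemma}
\begin{proof}
Put $\xi=\delta\ell^{-1/2}$. Every point $y$ of the polygon through the iterates lies in $\ca B$ and has $|y-x|_\ell\le1$. By \eqref{eq:hyp}, the bilinear form $\ca H(y)-\ca H(x)$ has norm at most $\xi$ with respect to $|\cdot|_\ell$. Consequently,
\[
g(y_{t+1})=(I-\eta_t\ca H(x))g(y_t)+e_t,\qquad\sum_tN_k(e_t)\le\xi LN,\qquad N_k(g(y_t))\le3LN .
\]
In coordinates, $\sum_t|e_{t,i}|\le C\delta L\epsilon_i$ and $\xi|g_{t,i}|\le C\delta L\epsilon_i$.

Let $i\le\bar k$. Then $h_i\ge\ell/2$, and Proposition~\ref{prop:facts}(1) gives $|h_i(y_t)-h_i|\le C\xi h_i$. At the last occurrence of the letter $i$, the factor $1-\eta_th_i$ therefore has modulus at most $C\xi$. Every later letter $j$ is smaller than $i$, so its stepsize satisfies $1/h_j(y_t)\le1/h_i(y_t)\le2/h_i$, and its factor has modulus at most $1$. Hence $|g_{T,i}|\le C\delta L\epsilon_i$.

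Let $i>\bar k$. For each letter $j$ of the word, \eqref{eq:eig} gives $-\vartheta\le h_i\le(1+\vartheta)\ell_j$ and $\eta_t\le(1+\vartheta)/\ell_j$. Each factor thus lies in $[-\vartheta,1+\vartheta]$. There are at most $5^d$ factors, so every product of consecutive factors has modulus at most $1+\vartheta$. Summing the errors completes the proof.
\end{proof}

\begin{lemma}\label{lem:four}
In Lemma~\ref{lem:track}, suppose that $k\le s$, and put $v=g(x)$ and $v^+=g(y_T)$. Then
\begin{align}
N_j(v^+)&\le(1+\vartheta)N_j(v)\qquad(j=k,\,k+1),\label{eq:c1}\\
Z_{k+1}(v^+)&\le(1+\vartheta)Z_{k+1}(v),\label{eq:c2}\\
N_k(v^+)&\le C\ell_k^{-1/2}Z_{k+1}(v),\label{eq:c3}\\
Z_k(v^+)&\le(1+\vartheta)Z_{k+1}(v)+\vartheta\ell_k^{1/2}N_k(v).\label{eq:c4}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:track}, $v^+=\Gamma v+e$, where $\Gamma$ satisfies \eqref{eq:Gamma} with $k+1$ in place of $k$, and
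\[
N_k(e)\le\vartheta\ell_k^{-1/2}N_k(v).
\]
By \eqref{eq:scales}, also $N_{k+1}(e)\le\vartheta\ell_{k+1}^{-1/2}N_{k+1}(v)$. Since $\Gamma$ commutes with $\ca H(x)$, we have $N_j(\Gamma v)\le(1+\vartheta)N_j(v)$, and \eqref{eq:c1} follows.

Next, $Z_j(\Gamma v)\le|\Gamma v|_1\le(1+\vartheta)Z_{k+1}(v)$ for $j=k,k+1$. By \eqref{eq:NZ},
\[
Z_{k+1}(e)\le\vartheta\ell_{k+1}^{1/2}N_{k+1}(v)\le\vartheta Z_{k+1}(v),\qquad Z_k(e)\le\vartheta\ell_k^{1/2}N_k(v).
\]
These give \eqref{eq:c2} and \eqref{eq:c4}. For \eqref{eq:c3}, use $N_k(\Gamma v)\le4\ell_k^{-1/2}|\Gamma v|_1$ and $N_k(v)\le N_{k+1}(v)\le CZ_{k+1}(v)$.
\end{proof}

\subsection{The recursion}
We can now show that $\mathsf u_k$ prepares the gradient for a step at the next scale.

\begin{lemma}\label{lem:ind}
There are absolute constants $c_1\ge1$ and $c=3c_1+4$ for which the following hold.
\begin{itemize}
\item[$(\mathrm U_k)$] Let $0\le k\le s$ and $N=N_{k+1}(g(x))$, and suppose that $|x-x_0|_1+c^kN\le1$. The run along $\mathsf u_k$ from $x$ stays in $\ca B$ and has $\ell_{k+1}$-length at most $c^kN$. Its endpoint $x'$ satisfies
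\[
N_{k+1}(g(x'))\le2N,\qquad|g(x')|_1\le2^{k/d}Z_{k+1}(g(x)).
\]
\item[$(\mathrm W_k)$] Let $1\le k\le s+1$ and $N=N_k(g(x))$, and suppose that $|x-x_0|_1+c_1c^{k-1}N\le1$. The run along $\mathsf w_k$ from $x$ stays in $\ca B$ and has $\ell_k$-length at most $c_1c^{k-1}N$. Its endpoint $x'$ satisfies $|g(x')|_1\le C\ell_kN$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement $(\mathrm U_0)$ holds because $\mathsf u_0$ is empty and $|v|_1\le Z_1(v)$.

We show that $(\mathrm U_{k-1})$ implies $(\mathrm W_k)$. Put $\ell=\ell_k$. The first copy of $\mathsf u_{k-1}$ has $\ell$-length at most $c^{k-1}N$. By \eqref{eq:NZ}, the gradient $v$ at its endpoint satisfies $N_k(v)\le2N$ and $|v|_1\le C\ell N$. Hence
\[
|v|_\ell^2\le|v|_1^2+\ell\|v\|^2\le C\ell^2N^2+2\ell N|v|_\ell ,
\]
so $|v|_\ell\le C\ell N$. The step for the letter $k$ has stepsize at most $2/\ell$, and thus $\ell$-length at most $CN$. After this step the gradient has $N_k$-norm at most $CN$. The second copy of $\mathsf u_{k-1}$ therefore has $\ell$-length at most $Cc^{k-1}N$, and it ends with $|g|_1\le C\ell N$.

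None of these constants depends on $c$ or $k$. Choose $c_1$ so that the three length bounds sum to at most $c_1c^{k-1}N$. Since $|\cdot|_1\le|\cdot|_\ell$, the hypothesis of $(\mathrm W_k)$ then ensures, in order, that $(\mathrm U_{k-1})$ applies to the first copy, that the middle step lies in $\ca B$, and that $(\mathrm U_{k-1})$ applies to the second copy.

We next show that $(\mathrm U_{k-1})$ and $(\mathrm W_k)$ imply $(\mathrm U_k)$ for $k\le s$. Let $v=g(x)$, and let $v^+$ and $v^{++}$ be the gradients after the first and second copies of $\mathsf w_k$. By $(\mathrm W_k)$ and \eqref{eq:c1}, applied to each copy in turn, $N_k(v^+)\le2N_k(v)$ and $N_k(v^{++})\le4N_k(v)$. The three parts of $\mathsf u_k$ have total $\ell_k$-length at most
\[
(c_1+2c_1+4)\,c^{k-1}N_k(v)=c^kN_k(v)\le c^kN .
\]
As before, the hypothesis of $(\mathrm U_k)$ ensures in order that each part meets its own hypothesis. It also ensures that Lemma~\ref{lem:four} applies to each copy of $\mathsf w_k$ and to the whole run.

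The $\ell_{k+1}$-length is no larger than the $\ell_k$-length, and \eqref{eq:c1} for the whole run gives $N_{k+1}(g(x'))\le2N$. Now apply \eqref{eq:c4} to the second copy of $\mathsf w_k$, and \eqref{eq:c2} and \eqref{eq:c3} to the first. This gives
\[
Z_k(v^{++})\le(1+\vartheta)Z_{k+1}(v^+)+\vartheta\ell_k^{1/2}N_k(v^+)\le(1+\vartheta)Z_{k+1}(v).
\]
The last $\vartheta$ does not depend on $k$, and $1+\vartheta\le2^{1/d}$. Applying $(\mathrm U_{k-1})$ to the final part,
\[
|g(x')|_1\le2^{(k-1)/d}Z_k(v^{++})\le2^{k/d}Z_{k+1}(v).\qedhere
\]
\end{proof}

\subsection{Decrease of the function value}
\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Apply $(\mathrm W_{s+1})$ at $x_0$. Here $\ell_{s+1}=1$, $N=\alpha_0$ and $c_1c^s\le L$. The run stays in $\ca B$, has $1$-length at most $L\alpha_0$, and ends with $|g(x_+)|_1\le C_0\alpha_0$. Taylor's formula gives $\varphi(y)-\varphi(x_0)\le L\alpha_0^2+L^2\alpha_0^2$ for each iterate $y$.

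It remains to prove the decrease. Let $D=x_+-x_0$ and
\[
\psi(D)=\langle g(x_0),D\rangle+\tfrac12\langle D,\ca H(x_0)D\rangle .
\]
By \eqref{eq:hyp},
\[
\varphi(x_+)-\varphi(x_0)\le\psi(D)+\vartheta\alpha_0^2,\qquad|g(x_+)-g(x_0)-\ca H(x_0)D|_1^*\le\vartheta\alpha_0 .
\]
Use Lemma~\ref{lem:track} with $x=x_0$ and $k=s+1$. Put $\tau_i=1/h_i$ for $i\le s$, and $\tau_i=\sum_{t<T}\eta_tc_{t,i}$ for $i>s$. Let $\bar D$ have coordinates $-\tau_ig_{0,i}$. We claim that
\[
(h_i+1)^{1/2}|D_i-\bar D_i|\le\vartheta\alpha_0\qquad\text{for all }i .
\]
For $i\le s$, this follows from the bound on $g_{T,i}$, the estimate for $g(x_+)$ above, and $h_i>1$. For $i>s$, it follows from $D_i=-\sum_t\eta_tg_{t,i}$, since $\eta_t\le2$, $T\le5^d$ and $h_i\le1$. Hence $|D-\bar D|_1\le\vartheta\alpha_0$, and
\[
\psi(D)\le\psi(\bar D)+\vartheta\alpha_0^2=-\sum_i\big(\tau_i-\tfrac12h_i\tau_i^2\big)g_{0,i}^2+\vartheta\alpha_0^2 .
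\]

Each coefficient $\tau_i-\frac12h_i\tau_i^2$ is at least $1/(2(h_i+1))$, as we check in three cases.
\begin{itemize}
\item If $h_i>1$, it equals $1/(2h_i)$.
\item If $h_i\le0$, then all $c_{t,i}\ge1$ and one stepsize equals $1$. The coefficient is thus at least $1$, while $h_i+1\ge1/2$.
\item If $0<h_i\le1$, all factors $1-\eta_th_i$ have modulus at most $1$, and one of them equals $1-h_i$. Thus $|c_{T,i}|\le1-h_i$. Since $h_i\tau_i=1-c_{T,i}$, the coefficient equals $(1-c_{T,i}^2)/(2h_i)\ge1/2$.
\end{itemize}
Therefore $\varphi(x_+)-\varphi(x_0)\le-\alpha_0^2/2+\vartheta\alpha_0^2\le-\alpha_0^2/4$.
\end{proof}

\end{document}
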